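# Adaptive Bandits: The long-horizon price of not knowing a constrained opponent's model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the adaptive bandit game of Maillard and Munos. The player holds a finite pool of models, and model $\theta$ sorts histories into $C_\theta$ classes. The opponent draws rewards according to the classes of one unknown model of the pool. Regret is measured against the best action in the class actually reached.

We determine which regret bounds $b_\theta\sqrt T$ can be guaranteed for all $\theta$ at once, in the worst case over pools with given class counts. For a fixed number of actions and a known horizon $T\ge(\sum_\theta C_\theta)^6$, the necessary and sufficient condition is, up to logarithmic factors,
$$b_\theta b_{\theta'}\ \ge\ \min\{\max(C_\theta,C_{\theta'}),\ (C_\theta C_{\theta'})^{2/3}\}\qquad\text{for all }\theta,\theta'.$$
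In this regime, a polynomial-time player has regret $\tilde O(C^{2/3}\sqrt T)$ without knowing the number $C$ of classes of the true model, and the exponent $2/3$ is optimal. General model selection methods give exponent $1$, and knowing the model gives $1/2$. We also show that the horizon must be at least polynomial in the total number of classes for such a bound to hold.

## 1 Introduction

The effect of a treatment may depend on the earlier treatments and on how the patient responded to them. A physician may have several theories about which part of this record matters. A simple theory needs little experimentation and a detailed one needs much more. Ideally, one would experiment only as much as the correct theory requires.

Maillard and Munos [10] formalized such theories as *models*, which group histories of actions and rewards into classes. Against an opponent constrained by a known model with $C$ classes, they showed that the optimal regret is of order $\sqrt{CT}$. (This introduction omits logarithmic factors and treats the number of actions as fixed.) They then asked whether a player can adapt when the model is only known to lie in a pool. We determine the cost of this adaptation for long horizons.

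**Motivating example** Take a pool of two models. The first has one class and describes an ordinary stochastic bandit. The second has $C$ classes. We insist on regret $\sqrt T$ when the first model is right, and ask what must be lost when the second is.

An informal calculation locates the difficulty. An action that looks worse by $\eta$ can be tried about $\sqrt T/\eta$ times. Suppose the second model can conceal class-dependent shifts of size $\eta$ for $K/\eta^2$ trials. With $\eta=K/\sqrt T$, the player never notices them and loses $K\sqrt T$.

Estimating all the class means corresponds to $K=C$. Classical signal detection [9] suggests $K=\sqrt C$. But a history-dependent model chooses the next class after seeing the rewards, and can therefore bias the usual tests. The correct value turns out to be $K=C^{2/3}$.

**Model selection for bandits in the literature** The algorithms of [10] run Exp4 over one learner per model. With a mixing rate tuned to $C$, their regret is of order $T^{2/3}C^{1/3}$. For partitions of the time axis, Oh, Appavoo and Gilbert [12] implement Exp4 efficiently and obtain $\sqrt{C_{\max}T}$, where $C_{\max}$ is the largest class count in the pool.

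Corralling [3, 13] gives bounds that vary with the model. Marinov and Zimmert [11] obtain $\max\{\kappa,C_\theta/\kappa\}\sqrt T$ for any chosen $\kappa$, up to a factor depending on the number of models. In the example this is $C\sqrt T$, the best guarantee we know of for this game.

They also prove two matching lower bounds, neither of which covers our question. One requires low regret against the small policy class even when the small model is false. The other concerns general finite policy classes and proper algorithms. Their use of a safe action, and of contexts that advance when the player explores, is the starting point of our lower bounds.

Foster, Krishnamurthy and Luo [7] select among nested linear models with regret $T^{2/3}d^{1/3}$ in the true dimension $d$. They assume i.i.d. contexts and an eigenvalue condition. Chatterji, Muthukumar and Bartlett [6] obtain sharper results for two models under stronger diversity assumptions. We borrow from [7] the idea of discarding a small model with a quadratic test, well before a larger model could be estimated.

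**Tractability** Our player sees only the current class of each model. Its work per round is polynomial in the number of actions, the total number of classes and $\log T$. Our lower bounds allow unlimited computation and full knowledge of the models.

**Our contribution** Theorems 1 and 2 characterize the attainable regret profiles up to logarithmic factors, for horizons polynomially large in the total number of classes. In particular, the optimal adaptive rate in this regime is $C^{2/3}\sqrt T$. The upper bound uses a new test that tolerates reward-dependent sampling of classes. The lower bound uses a model that steers the player's posterior so as to resemble a much simpler opponent.

Two shorter results delimit the phenomenon. If the models read only past actions, the long-horizon exponent returns to $1/2$ (Theorem 3). If the pool has about $\sqrt T$ classes in total, it can rise to $1$ (Proposition 1).

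## 2 Definitions and preliminary results

### 2.1 Models and regret

There are $A\ge2$ actions and a known horizon $T\ge2$. In round $t$ the player chooses $a_t$ and observes a reward $r_t\in[0,1]$. The history is $h_{<t}=(a_s,r_s)_{s<t}$.

A *model with $C_\theta$ classes* is a measurable map $\Phi_\theta$ from histories into $\{1,\dots,C_\theta\}$. A *pool* is a finite family $\Theta$ of models, not necessarily nested. We write $C_\Theta=\sum_\theta C_\theta$.

**Definition 1** ([10]) *A $\theta$-constrained opponent is a family of distributions $\nu_{c,a}$ on $[0,1]$. Given the past and $a_t$, the reward $r_t$ has law $\nu_{c,a_t}$ with $c=\Phi_\theta(h_{<t})$.*

Let $\mu_t(a)$ be the mean reward of action $a$ in the current class. For a given player, put
$$R_T(\theta)=\sup_{\theta\text{-constrained opponents}}\ \mathbb E\sum_{t=1}^T\Big(\max_a\mu_t(a)-\mu_t(a_t)\Big).$$
This is the worst case of the stochastic $\Phi$-regret of [10]. It compares actions along the realized history and is not a policy regret.

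Throughout, $\ell=\lceil4\ln(2AC_\Theta T)\rceil$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants. The notation $\tilde O$ hides powers of $\ell$ and the dependence on $A$.

### 2.2 Two known tools

**Lemma 1** *Let $\varphi_s\in\mathbb R^p$ be predictable with $\|\varphi_s\|\le T$. Let $\xi_s$ be martingale differences, each conditionally supported in an interval of length $1$. With probability at least $1-e^{-\ell}$, for all $t\le T$ and all $v\in\mathbb R^p$,*
$$\Big(\sum_{s\le t}\langle v,\varphi_s\rangle\xi_s\Big)^2\le p\ell\Big(\|v\|^2+\sum_{s\le t}\langle v,\varphi_s\rangle^2\Big).$$

*Proof:* Let $V_t=I+\sum_{s\le t}\varphi_s\varphi_s^\top$. The noise is conditionally $\frac12$-sub-Gaussian. Theorem 1 of [1] states that, with this probability and for all $t$,
$$\Big\|\sum_{s\le t}\varphi_s\xi_s\Big\|^2_{V_t^{-1}}\le\tfrac12\big(\tfrac12\ln\det V_t+\ell\big).$$
Use $\ln\det V_t\le p\ln(1+T^3)\le p\ell$ and the Cauchy–Schwarz inequality. □

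The second tool is inverse gap weighting [2, 8]. Given forecasts $y\in[0,1]^A$, let $\hat a$ maximize $y$, and let $G(a)=y(\hat a)-y(a)$. The distribution $q=\mathrm{IGW}_\gamma(y)$ gives mass $1/(A+\gamma G(a))$ to each $a\ne\hat a$, and the remaining mass to $\hat a$.

**Lemma 2** (after [8]) *For all $\mu\in[0,1]^A$ and $\gamma>0$,*
$$\max_a\mu(a)-\sum_aq(a)\mu(a)\le\frac{2A}\gamma+\frac\gamma2\sum_aq(a)(y(a)-\mu(a))^2.$$

*Proof:* Let $a^*$ maximize $\mu$, and let $V$ denote the last sum. The left side equals
$$\sum_aq(a)G(a)+\sum_aq(a)(y-\mu)(a)+\big[(\mu-y)(a^*)-G(a^*)\big].$$
The first term is at most $(A-1)/\gamma$, and the second is at most $\gamma V/4+1/\gamma$. The third is at most $\gamma V/4+1/(\gamma q(a^*))-G(a^*)$. Finally, $1/q(a^*)\le A+\gamma G(a^*)$. □

## 3 Playing against an opponent of unknown complexity

### 3.1 The attainable regret profiles

Define
$$\Psi(C,C')=\min\{\max(C,C'),\ (CC')^{2/3}\}.$$

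**Definition 2** *A family of positive numbers $(b_\theta)$ is admissible if $b_\theta b_{\theta'}\ge\Psi(C_\theta,C_{\theta'})$ for all $\theta,\theta'\in\Theta$.*

The case $\theta=\theta'$ reads $b_\theta\ge\sqrt{C_\theta}$.

**Theorem 1** *For every pool and every admissible $(b_\theta)$, the player of Figure 1 satisfies, for all $\theta\in\Theta$,*
$$R_T(\theta)\lesssim A\ell^{3/2}\,b_\theta\sqrt T+\ell\,(AC_\Theta^2)^{4/3}.$$

**Theorem 2** *Let $1\le C\le C'$ be integers with $C'\ge8$, and let $B\ge C'$. There are models $\theta$ and $\theta'$, with $C$ and $C'$ classes, such that for every $T$ and every player,*
$$R_T(\theta)\le B\quad\Longrightarrow\quad R_T(\theta')\gtrsim\frac{T\,\Psi(C,C')}{B\log C'}.$$
*The models depend on $B$. Bernoulli rewards suffice.*

Both theorems are proved in Appendix A. Together they give the characterization.

**Corollary 1** *Fix $A$, the class counts $(C_\theta)$, and a horizon $T\ge C_\Theta^6$.*

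*(a) If $(b_\theta)$ is admissible, every pool with these counts has a player with $R_T(\theta)=\tilde O(b_\theta\sqrt T)$ for all $\theta$.*

*(b) If every pool with these counts has a player with $R_T(\theta)\le b_\theta\sqrt T$ for all $\theta$, then $(\kappa b_\theta)$ is admissible for some $\kappa\lesssim\sqrt{\log(2C_\Theta)}$.*

*Proof:* Part (a) follows from Theorem 1, since $C_\Theta^{8/3}\le\sqrt T$.

For (b), the single-model lower bound [10, Theorem 2] provides a model with $C_\theta$ classes on which every player has regret $\gtrsim\sqrt{C_\theta T}$. Hence $b_\theta\gtrsim\sqrt{C_\theta}$. This handles $\theta=\theta'$ and all pairs with both counts below $8$. For any other pair with $C_\theta\le C_{\theta'}$, apply Theorem 2 with $B=\max(1,b_\theta)\sqrt T\lesssim b_\theta\sqrt T$, and fill the rest of the pool arbitrarily. □

Two consequences hold in this regime.

- **The optimal exponent is $2/3$.** The profile $b_\theta=C_\theta^{2/3}$ is admissible. For $\alpha<2/3$, no bound $\tilde O(C_\theta^\alpha\sqrt T+\mathrm{poly}(C_\Theta))$ can hold on all pools of two models. To see this, apply Theorem 2 with $C=1$ and $T$ a sufficiently large power of $C'$.
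- **The optimal worst-case ratio to the known-model rate is $C_{\max}^{1/8}$**, up to logarithms. For $C\le C'$, a weighted geometric mean gives $\Psi(C,C')\le C'^{1/4}\sqrt{CC'}$, with equality when $C'=C^2$. So $b_\theta=C_{\max}^{1/8}\sqrt{C_\theta}$ is always admissible, and the counts $(C,C^2)$ allow no smaller factor. The bound of [11] gives the ratio $C_{\max}^{1/4}$.

### 3.2 The algorithm

The player runs one *phase* for each nonempty set
$$\Theta_j=\{\theta:2^j\le b_\theta<2^{j+1}\},\qquad j\ge0,$$
in increasing order of $j$. All statistics below use only the rounds of the current phase, although the models keep reading the entire history. Each round is either a *training* round or an *audit* round.

A *group* of $\theta$ is a pair (class, action), so there are $d_\theta=AC_\theta$ groups. Empty averages are set to $1/2$.

**Forecasts** For $\theta\in\Theta_j$, let $y_t^\theta(a)$ be the average training reward so far in the group $(\Phi_\theta(h_{<t}),a)$. Let $y_t$ be the average of the $y^\theta_t$ with weights proportional to
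$$\exp\Big(-\tfrac12\sum_{\text{training }s<t}(y^\theta_s(a_s)-r_s)^2\Big).$$

**The loss test** For every $\theta\in\Theta$, let $f_\theta$ give the average audit reward in each group. Let $\mathrm{RSS}_\theta$ be the sum of squared residuals of the audit rewards from these averages. The test for $\theta$ requires
$$\mathrm{RSS}_\theta\le\mathrm{RSS}_{\theta'}+5\ell d_{\theta'}\quad\text{for all }\theta'\in\Theta.\tag{1}$$

**The block test** Fix $\theta\in\Theta_j$ and $\theta'\in\Theta$. A *cell* of this pair is a triple $x=(c,c',a)$, consisting of a class of each model and an action. Put
$$N=AC_\theta C_{\theta'},\qquad k=\lceil N^{1/3}\rceil,\qquad\Gamma=\ell\big(d_\theta+\sqrt{Nk}+N/k\big).$$
Let $n_x$ count the audit rewards in cell $x$. The cell is *mature* if $n_x\ge4k\ell$.

A *scale* is a number $n=2kL\le T$ with $L\in\{1,2,4,\dots\}$. In each cell, number the audit rewards in order of arrival. Cut the positions $n+1,\dots,2n$ into $2k$ consecutive blocks of length $L$.

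For $i\le k$, let $Z_{x,i}$ and $Z'_{x,i}$ be the sums of $r-f_\theta(c,a)$ over the rewards received so far in blocks $2i-1$ and $2i$ respectively. The test for $\theta$ requires
$$U_n:=\frac1L\sum_x\sum_{i=1}^kZ_{x,i}Z'_{x,i}\ \le\ 6\Gamma\quad\text{for all }\theta'\in\Theta\text{ and all scales }n.\tag{2}$$

> In each round $t$ of phase $j$, with $\gamma_j=\sqrt T/(2^j\ell^{3/2})$:
>
> 1. If some cell $(\Phi_\theta(h_{<t}),\Phi_{\theta'}(h_{<t}),a)$ with $\theta\in\Theta_j$ and $\theta'\in\Theta$ is not mature, play $a$. This round is *forced*, and it is an audit round.
> 2. Otherwise the round is *free*. Draw $a_t\sim\mathrm{IGW}_{\gamma_j}(y_t)$. An independent fair coin makes it a training round or an audit round.
> 3. Observe $r_t$ and update the statistics. A model *passes* if it currently satisfies (1) and (2). If no model of $\Theta_j$ passes and a later phase exists, start the next phase.

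*Figure 1: The player.*

It suffices to store sums and counts for each group and block. A round then takes $O(\ell(AC_\Theta^2)^{4/3})$ arithmetic operations, in addition to evaluating the models.

The idea of (2) is that a persistent error in a cell pushes neighbouring block sums in the same direction. A model can distort their product by abandoning the cell at a well-chosen moment. However, only one pair of blocks per cell can be unfinished. Shorter blocks reduce this distortion but increase the noise. These effects produce the terms $N/k$ and $\sqrt{Nk}$ in $\Gamma$, which balance at $N^{2/3}$.

### 3.3 The roles of the rewards and of the pool size

Call a model *reward-blind* if its class depends only on the sequence of past actions. The finite-memory and periodic examples of [10] are of this kind.

**Theorem 3** *Suppose every model of the pool is reward-blind. Run Figure 1 with $b_\theta=\sqrt{C_\theta}$, $k=1$ and $\Gamma=\ell(d_\theta+\sqrt N)$. Then, for all $\theta$,*
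$$R_T(\theta)\lesssim A\ell^{3/2}\sqrt{C_\theta T}+\ell AC_\Theta^2.$$

So the long-horizon price of adaptation comes from models that read the rewards. The next result shows why an additive term is needed.

**Proposition 1** *Let $C\ge2$, $B\ge1$ and $M=\lceil8B/(C-1)\rceil$. There is a reward-blind pool, made of a one-class model $\theta_0$ and $M$ models with $C$ classes, such that $R_T(\theta_0)\le B$ implies $R_T(\theta)\ge T/(16M)$ for some $\theta\ne\theta_0$.*

For $C\le B$, this pool has $C_\Theta\lesssim B$ and forces regret $\gtrsim CT/B$. Take $C$ of order $T^{1/4}$, and $B$ equal to $\sqrt T$ times a suitable power of $\log T$. It follows that the additive terms of Theorems 1 and 3 cannot be replaced by $\tilde O(C_\Theta^{1-\varepsilon})$ for any $\varepsilon>0$.

## Future works

The best power of $C_\Theta$ in the additive term of Theorem 1 lies between $1$ and $8/3$. We have not determined it, nor the optimal dependence on $A$.

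The hard models of Theorem 2 compute a counter from the history that is not part of the class label. Definition 1 allows this. We do not know the optimal exponent when the next class must be a function of the current class, action and reward.

## A Technical proofs

In A.1 and A.2 the opponent is $\theta^*$-constrained. We abbreviate $C^*=C_{\theta^*}$, $b^*=b_{\theta^*}$, $\mu_s=\mu_s(a_s)$ and $\xi_s=r_s-\mu_s$. When Lemma 1 is applied to $\xi_s$, the action and the coin of round $s$ count as part of the past. The vector $\varphi_s$ is zero outside the rounds specified.

We apply Lemma 1 to the following objects:

- each model in each phase, for the loss test;
- each block of each cell, and two sums per scale, for each pair of models;
- the coin tosses in each cell;
- the audit noise and the training noise in each group;
- the forecasts of each model.

There are at most $8AC_\Theta^2T^2$ applications, even counting the extra union over times in A.4. They all hold on an event of probability at least $1-T^{-2}$, which we call the *good event*.

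### A.1 Analysis of the tests

Fix a phase $j$ and a time in it. Consider $\theta\in\Theta_j$ and $\theta'\in\Theta$, at least one of which is $\theta^*$. All rewards in a cell $x=(c,c',a)$ then have the same conditional mean $\mu_x$. Put $d=d_\theta$ and
$$e_x=\mu_x-f_\theta(c,a),\qquad K_n=n\sum_{x:\,n_x\ge n}e_x^2.$$

**Lemma 3** *On the good event, for every scale $n$,*
$$\tfrac14K_{2n}-2\Gamma-2\sqrt{\Gamma K_n}\ \le\ U_n\ \le\ \tfrac12K_n+2\Gamma+2\sqrt{\Gamma K_n}.$$

*Proof:* Let $X_{x,i}$ and $X'_{x,i}$ be the sums of $\xi_s$ in the two blocks of a pair. Let $L_{x,i}\le L$ be the number of rewards received in the second block. The second block is empty unless the first is full, so in all cases
$$Z_{x,i}Z'_{x,i}=(Le_x+X_{x,i})(L_{x,i}e_x+X'_{x,i}).$$
Therefore $U_n=Q+W_1-W_2+W_3$, where
$$Q=\sum_{x,i}L_{x,i}e_x^2,\qquad W_1=\sum_{x,i}e_x(X_{x,i}+X'_{x,i}),$$
$$W_2=\sum_{x,i}\Big(1-\frac{L_{x,i}}L\Big)e_xX_{x,i},\qquad W_3=\frac1L\sum_{x,i}X_{x,i}X'_{x,i}.$$

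**Step 1. The signal.** The sum $\sum_iL_{x,i}$ is at most $n/2$. It vanishes if $n_x<n$, and it equals $n/2$ if $n_x\ge2n$. Thus $K_{2n}/4\le Q\le K_n/2$.

**Step 2. The linear term.** Consider the audit rounds whose position in their cell lies in $(n,2n]$. For these rounds, let $\varphi_s\in\mathbb R^{d+1}$ consist of $\mu_s$ followed by the indicator vector of the $\theta$-group of round $s$.

With $v=(1,-f_\theta)$ we have $W_1=\sum_s\langle v,\varphi_s\rangle\xi_s$. Moreover $\|v\|^2\le2d$ and $\sum_s\langle v,\varphi_s\rangle^2\le K_n$. Lemma 1 is uniform in $v$, so the dependence of $f_\theta$ on the data is harmless. It gives
$$|W_1|\le\sqrt{2d\ell(2d+K_n)}\le2d\ell+\sqrt{2d\ell K_n}.$$

**Step 3. The unfinished pairs.** Lemma 1, applied to the indicator of a block, gives $|X_{x,i}|\le\sqrt{2\ell L}$ at all times. A term of $W_2$ is nonzero only if its pair of blocks is started but unfinished. Each cell has at most one such pair, and has none if $n_x<n$. Hence
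$$|W_2|\le\sqrt{2\ell L}\sum_{x:\,n_x\ge n}|e_x|\le\sqrt{2\ell L}\sqrt{NK_n/n}=\sqrt{\ell NK_n/k}.$$

**Step 4. The products of noises.** Let $\varphi_s=X_{x,i}$ when round $s$ falls in the second block of the pair $(x,i)$. The first block is complete by then, so $\varphi_s$ is predictable. By Step 3, $\sum_s\varphi_s^2\le NkL\cdot2\ell L$. Lemma 1 gives
$$|W_3|\le L^{-1}\sqrt{\ell(1+2\ell NkL^2)}\le2\ell\sqrt{Nk}.$$

Adding these bounds and using $\sqrt{2d\ell}+\sqrt{\ell N/k}\le2\sqrt\Gamma$ proves the lemma. □

For the pair $(\theta,\theta^*)$, define the *misfit* $D_\theta=\sum_{x\text{ mature}}n_xe_x^2$.

**Lemma 4** *On the good event, $\theta^*$ always passes during its phase. Moreover, whenever a model $\theta$ of the current phase passes,*
$$D_\theta\lesssim A\ell^2\big(C_\theta+\Psi(C_\theta,C^*)\big).$$

*Proof:*

**Step 1. The loss test.** For any $\theta\in\Theta$, let $\bar D_\theta=\sum_s(\mu_s-f_\theta(s))^2$. In this step sums run over audit rounds, and $f_\theta(s)$ is the current average of the group of round $s$. Apply Lemma 1 as in Step 2 above, now to all audit rounds:
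$$\mathrm{RSS}_\theta-\sum_s\xi_s^2\ \ge\ \bar D_\theta-2\sqrt{2d_\theta\ell(2d_\theta+\bar D_\theta)}\ \ge\ \tfrac12\bar D_\theta-5\ell d_\theta.$$
By least squares, $\mathrm{RSS}_{\theta^*}\le\sum_s\xi_s^2$. So $\theta^*$ satisfies (1). If $\theta$ satisfies (1), comparison with $\theta'=\theta^*$ gives
$$D_\theta\le\bar D_\theta\le10\ell A(C_\theta+C^*).\tag{3}$$

**Step 2. The true model satisfies (2).** Take $\theta=\theta^*$ and any $\theta'$. By Lemma 1, the average of a group with $m\ge1$ audit rewards has squared error at most $2\ell/m$. Hence $K_n\le\sum_xn_xe_x^2\le2d\ell\le2\Gamma$. Lemma 3 gives $U_n\le(3+2\sqrt2)\Gamma\le6\Gamma$.

**Step 3. A recursion across scales.** Suppose $\theta$ satisfies (2), and take $\theta'=\theta^*$. Lemma 3 gives
$$K_{2n}\le32\Gamma+8\sqrt{\Gamma K_n}.$$
Let $w_n=\max\{1,K_n/(128\Gamma)\}$. Since $32+8\sqrt{128}\le128$, we obtain $w_{2n}\le\sqrt{w_n}$.

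At the first scale, $w_{2k}\le T$, because $K_n\le T$ always. Thus $w_{2kL}\le T^{1/L}$, which is at most $2$ when $L\ge\ell$. So $K_n\le256\Gamma$ at every scale $n\ge2k\ell$.

For a mature cell, the largest scale $n\le n_x$ satisfies $n>n_x/2\ge2k\ell$. There are at most $\ell$ scales. Therefore
$$D_\theta\le2\sum_{\text{scales }n\ge2k\ell}K_n\le512\,\ell\,\Gamma.\tag{4}$$
Finally, $\Gamma\le\ell(d_\theta+3N^{2/3})$. The smaller of the bounds (3) and (4) gives the claim. □

### A.2 Proof of Theorem 1

Let $\theta^*\in\Theta_{j^*}$. We may assume $b^*\le\sqrt T$, since otherwise the bound is trivial. Then $j^*+1\le\ell$.

Fix a phase $j\le j^*$, and a time at which some $\theta\in\Theta_j$ passes. Steps 1–3 take place on the good event, and their sums run over the training rounds of the phase up to this time.

We have $b_\theta<2^{j+1}\le2b^*$. So admissibility and Lemma 4 give
$$D_\theta+d_\theta\ell^2\lesssim A\ell^2(b_\theta^2+b_\theta b^*)\lesssim A\ell^22^jb^*.\tag{5}$$

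**Step 1. From audit rounds to training rounds.** Let a cell $x$ of $(\theta,\theta^*)$ have $m$ free rounds, of which $n'_x$ are training rounds. Lemma 1 applied to the coins gives
$$n'_x\le m/2+\sqrt{\ell(1+m)}\le3m/4+\ell+1/4.$$
Since $m\le n_x+n_x'$, this yields $n'_x\le3n_x+4\ell+1$. So $n'_x\le5n_x$ in a mature cell. Other cells contain no free round. Hence
$$\sum_s(\mu_s-f_\theta(s))^2\le5D_\theta.\tag{6}$$

**Step 2. The forecasts of $\theta$.** Let $u_1,\dots,u_m$ be the conditional means of the training rewards in one group, and let $\bar u_i$ be the average of the first $i$ of them. For every real $f$,
$$\sum_{i=2}^m\frac{i-1}i(u_i-\bar u_{i-1})^2=\sum_{i=1}^m(u_i-\bar u_m)^2\le\sum_{i=1}^m(u_i-f)^2.$$
For $i\ge2$, the $i$-th forecast is $\bar u_{i-1}$ plus an average of noises. By Lemma 1, the square of that average is at most $2\ell/(i-1)$. The total squared forecast error in the group is therefore at most
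$$1+4\sum_i(u_i-f)^2+4\ell(1+\ln T).$$
Take for $f$ the value of $f_\theta$ on the group, sum over groups, and use (6):
$$E^\theta:=\sum_s(y^\theta_s(a_s)-\mu_s)^2\le20D_\theta+5d_\theta\ell^2.$$

**Step 3. The combined forecasts.** The square loss on $[0,1]$ is $\frac12$-exp-concave. The standard bound for exponential weights [5, Section 3.3] gives
$$\sum_s(y_s(a_s)-r_s)^2\le\sum_s(y_s^\theta(a_s)-r_s)^2+2\ln|\Theta_j|.$$
Put $E=\sum_s(y_s(a_s)-\mu_s)^2$. Expand the squares, and apply Lemma 1 with $\varphi_s=y_s(a_s)-y^\theta_s(a_s)$:
$$E\le E^\theta+\ell+2\sqrt{\ell(1+2E+2E^\theta)}.$$
This implies $E\le3E^\theta+11\ell$.

Some model passes after each round of the phase, except possibly the last. That round adds at most $1$ to $E$. By (5), the value $E_j$ of $E$ over the whole phase satisfies $E_j\lesssim A\ell^22^jb^*$ on the good event. Off that event, $E_j\le T$. Therefore
$$\mathbb E E_j\lesssim A\ell^22^jb^*.\tag{7}$$

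**Step 4. The regret.** Each forced round adds a reward to an immature cell. So there are at most $\sum_{\theta,\theta'}4k\ell N\le8\ell(AC_\Theta^2)^{4/3}$ forced rounds.

By Lemma 4, phases after $j^*$ occur only off the good event. They contribute at most $1$ to the expected regret.

Apply Lemma 2 to the free rounds of the phases $j\le j^*$. Each such round is a training round with probability $1/2$, independently of its action. Their expected regret is therefore at most
$$\frac{2AT}{\gamma_{j^*}}+\sum_{j\le j^*}\gamma_j\,\mathbb EE_j\ \lesssim\ A\ell^{3/2}b^*\sqrt T+(j^*+1)A\ell^{1/2}b^*\sqrt T,$$
by (7). Since $j^*+1\le\ell$, the theorem follows. □

### A.3 Proof of Theorem 2

The large model hides a sequence of signs, one at a time. While the posterior mean of the current sign is near zero, the rewards look almost like fair coins. When it strays, the model switches to classes whose rewards look exactly like fair coins. These classes either return the posterior mean to zero or move on to the next sign.

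Steering a belief in this way uses the splitting idea of Aumann and Maschler [4]. The trade-off between straying and resetting resembles the one behind the exponent $2/3$ for small transaction costs [14].

**Step 1. Parameters.** Let $S=\lfloor C'/(4+\log_2C')\rfloor\ge1$. Let $\delta$ be the largest power of $1/2$ that does not exceed $\min\{1/4,(C^2/S)^{1/3}\}$. Then
$$\delta^3S\le C^2,\qquad\delta S\ge\tfrac14\min\{S,(CS)^{2/3}\}\gtrsim\frac{\Psi(C,C')}{\log C'}.\tag{8}$$
Put
$$w=\lceil2048B/S\rceil,\qquad\lambda=\frac{\operatorname{artanh}\delta}w,\qquad\eta=\tanh\lambda,\qquad n=\Big\lfloor\frac{\delta S}{16\lambda^2}\Big\rfloor.$$
Concavity of $\tanh$ on $[0,\infty)$ and the bound $\operatorname{artanh}\delta\le1.03\,\delta$ give
$$\delta/w\le\eta\le\min(\delta,\lambda),\qquad\lambda^2/\eta\le2\delta/w.\tag{9}$$

One action is called *risky*. The others are *safe*: in every class of every opponent below, their rewards are Bernoulli with mean $1/2+\eta/4$.

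**Step 2. The large model $\theta'$.** The model computes from the history a state $(i,m)$, initially $(1,0)$. The state changes only after a risky play. Let $\varepsilon=1$ if that play has reward $1$, and $\varepsilon=-1$ otherwise. For $i\le S$ there are two kinds of states.

- In a *quiet* state, $m=\tanh(z\lambda)$ for an integer $z$ with $|z|<w$. The class is $(i,\text{quiet})$, and the update is $z\leftarrow z+\varepsilon$.
- In a *loud* state, $|m|\in\{\delta,2\delta,4\delta,\dots,1/4\}$. The class is $(i,m)$, and the update is $m\leftarrow m+\varepsilon|m|$.

A quiet state thus becomes loud when $|z|$ reaches $w$. A loud step sends $m$ to $0$ or to $2m$. When $|m|$ reaches $1/2$, the state is replaced by $(i+1,0)$. The state $(S+1,0)$ is *terminal*: it is absorbing and forms one more class.

There are $J\le1+\frac13\log_2S$ loud values of $|m|$. So the number of classes is $S(1+2J)+1\le C'$.

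For $\sigma\in\{-1,1\}^S$, define a $\theta'$-constrained opponent. Its risky rewards are Bernoulli with mean
$$\frac{1+\sigma_i\eta}2\ \text{ in class }(i,\text{quiet}),\qquad\frac12+\frac{\sigma_i|m|}{2(1+\sigma_im)}\ \text{ in class }(i,m),$$
and mean $1/2$ in the terminal class. Let $\bar{\mathbb P}$ be the law of the game when $\sigma$ is uniform.

**Step 3. The posterior.** We claim that under $\bar{\mathbb P}$, in a nonterminal state $(i,m)$, the posterior mean of $\sigma_i$ is $m$. This holds when index $i$ is first reached, since $\sigma_i$ has not yet been used.

A quiet step multiplies the posterior odds by $((1+\eta)/(1-\eta))^\varepsilon=e^{2\lambda\varepsilon}$, which agrees with the update of $z$. In a loud step, the joint conditional probability of $(\sigma_i,\varepsilon)$ is
$$\frac{1+\sigma_im}2\Big(\frac12+\frac{\varepsilon\sigma_i|m|}{2(1+\sigma_im)}\Big)=\frac{1+\sigma_i(m+\varepsilon|m|)}4.$$
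So $\varepsilon$ is a fair sign, and the new posterior mean is $m+\varepsilon|m|$. This proves the claim.

Let $u=m$ in quiet states and $u=0$ otherwise. Given the history, the next risky reward has mean $(1+\eta u)/2$ under $\bar{\mathbb P}$.

**Step 4. The small model $\theta$.** Cut $[-\delta,\delta]$ into $C$ equal intervals. The class of a history is the interval that contains $u$. Its midpoint $\tilde u$ satisfies $|u-\tilde u|\le\delta/C$.

Let $\mathbb P_0$ be the law of the game against the $\theta$-constrained opponent whose risky rewards are Bernoulli with mean $(1+\eta\tilde u)/2$. This mean is at most $1/2+\eta/8$. So under $\mathbb P_0$ each risky play costs at least $\eta/8$.

The state depends only on the sequence of risky rewards. Under either law, we may therefore generate this sequence in advance, independently of the safe rewards and of the player's randomization. We call it the *tape*.

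Use the chain rule and the inequality $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$, where $q(1-q)\ge1/5$ here. The divergence of $\bar{\mathbb P}$ from $\mathbb P_0$ on the first $n$ symbols of the tape is at most
$$5n\Big(\frac{\eta\delta}{2C}\Big)^2\le\frac5{64}\cdot\frac{\delta^3S}{C^2}\le\frac18.$$
By Pinsker's inequality, their total variation distance on these symbols is at most $1/4$.

**Step 5. The signs last long enough.** Define the potential
$$P(i,m)=\frac{i-1}2+\min\{m^2/\delta,\ |m|\}.$$
Replacing $(i,\pm1/2)$ by $(i+1,0)$ leaves it unchanged. Under $\bar{\mathbb P}$, a loud step sends the second term from $|m|$ to $0$ or $2|m|$ with equal probability, so the expected change is zero.

In a quiet step, $m$ is a martingale, remains in $[-\delta,\delta]$, and moves by at most $\lambda$. The expected increase of $P$ is then at most $\lambda^2/\delta$.

After $n$ symbols, the expected potential is thus at most $n\lambda^2/\delta\le S/16$. The terminal state has potential $S/2$. By Markov's inequality, it is reached within $n$ symbols with $\bar{\mathbb P}$-probability at most $1/8$.

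**Step 6. The regret.** Let $\tau$ be the number of risky plays in the $T$ rounds. If $R_T(\theta)\le B$, then $\mathbb E_0\tau\le8B/\eta$. By (9),
$$\mathbb P_0(\tau>n)\le\frac{8B}{\eta(n+1)}\le\frac{128B\lambda^2}{\eta\delta S}\le\frac{256B}{wS}\le\frac18.$$
The event $\{\tau>n\}$ depends on the tape only through its first $n$ symbols. So $\bar{\mathbb P}(\tau>n)\le3/8$ by Step 4. Together with Step 5, this shows that the game avoids the terminal state with $\bar{\mathbb P}$-probability at least $1/2$.

In a nonterminal state $|m|\le1/4$, so each value of $\sigma_i$ has posterior probability at least $3/8$. If $\sigma_i=1$, the risky mean is at least $1/2+2\eta/5$, and a safe play costs at least $\eta/8$. If $\sigma_i=-1$, a risky play costs at least $\eta/4$.

Whatever the player does, its conditional expected regret in such a round is therefore at least $3\eta/64$. Hence
$$R_T(\theta')\ge\frac3{128}\eta T\ge\frac3{128}\cdot\frac{\delta T}w\gtrsim\frac{\delta S\,T}B,$$
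where the last step uses $B\ge S$. The theorem follows from (8). □

### A.4 Proof of Theorem 3

We first show that Lemma 3 holds with $k=1$ and $\Gamma=\ell(d+\sqrt N)$. Condition on everything before a phase, and consider the run in which that phase is never ended. It agrees with the actual run for as long as the phase lasts.

In this run, audit rewards influence neither the player's decisions nor the classes, because the models are reward-blind. We may therefore generate all actions, coins and training rewards first. Given these, the audit noises are independent and centered.

Fix a time. Every $L_{x,i}$ is now determined, and
$$W_1-W_2=\sum_{x,i}e_x\Big(X'_{x,i}+\frac{L_{x,i}}LX_{x,i}\Big).$$
This is the sum in Step 2 of Lemma 3, with each $\varphi_s$ multiplied by a determined weight in $[0,1]$. Apply Lemma 1 conditionally and take a union bound over times. This gives $|W_1-W_2|\le2d\ell+\sqrt{2d\ell K_n}$. The bounds on $Q$ and $W_3$ are unchanged, so Lemma 3 holds with the new $\Gamma$.

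The proof of Lemma 4 then shows that $\theta^*$ passes. For any passing $\theta$, (4) gives
$$D_\theta\lesssim A\ell^2\big(C_\theta+\sqrt{C_\theta C^*}\big)=A\ell^2(b_\theta^2+b_\theta b^*).$$
Thus (5) holds, and the rest of A.2 applies. There are now at most $4\ell AC_\Theta^2$ forced rounds. □

### A.5 Proof of Proposition 1

Safe rewards are Bernoulli$(3/4)$ throughout. For the one-class opponent, risky rewards are Bernoulli$(1/2)$.

Let $\tau_t$ be the number of risky plays before round $t$. Model $i\in\{1,\dots,M\}$ has a separate class for each value of $\tau_t$ in $[(i-1)(C-1),\,i(C-1))$, and one default class for all other values. Its random opponent has risky mean $1/2$ in the default class. In the other classes, the risky means are independent and uniform on $\{0,1\}$.

Each nondefault class produces at most one risky reward. So, after averaging over the means, the history has the same law as against the one-class opponent. While the game is in a nondefault class, the mean of that class is still independent of the history. The conditional expected regret in such a round is therefore at least $1/8$.

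If $R_T(\theta_0)\le B$, the expected number of risky plays is at most $4B$. With probability at least $1/2$, this number stays below $M(C-1)$, which is at least $8B$. In that case every round lies in a nondefault class of one of the $M$ models. The $M$ averaged regrets thus sum to at least $T/16$. □
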